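# ON THE MINIMAX OPTIMALITY OF HISTOGRAM-BASED ENTROPY ESTIMATORS FOR BOUNDED DENSITIES WITH UNKNOWN OBLIQUE BINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The entropy of a multivariate signal is often estimated from a histogram whose bins are fitted to the data. For a known partition, polynomial approximation improves on the histogram estimate by a logarithmic factor, and needs fewer observations than there are bins. In this work, we show that such gains disappear when the bins are unknown and may be oblique. We consider bounded densities on $[0,1]^d$ which are constant on $D$ unknown simplices, where $d\ge3$ is fixed and $D$ exceeds a constant. For every sample size $n$, the minimax mean absolute error is of order $(D/n)\log(1+n/D)+n^{-1/2}$, and the maximum likelihood histogram estimator attains it. The same holds in the plane when $n\ge D\log^4D$. Obliqueness is essential: for axis-parallel bins with heights also bounded away from zero, and $D\ge n^{1/2+\eta}$ with $\eta>0$ fixed, the error can be made smaller than $D/n$ by more than any power of $\log n$.

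**Index Terms—** Histogram, entropy estimation, minimax risk, model selection, unpredictable paths

## 1. INTRODUCTION

Separating sources, detecting changes and measuring the dependence between channels all call for the entropy of a vector-valued signal. A common recipe is to fit a histogram to the measurements and report its entropy.

Giurcăneanu, Luosto and Kontkanen [1] analyzed this recipe for $n$ observations and a fixed, possibly irregular, partition of an interval into $D$ bins. They split the bias into a discretization error and a sampling term of order $D/n$, in agreement with Miller's formula [2]. They set aside the choice of the partition from the data, and they asked about higher dimensions. We address these two issues together with the question which lies behind them: can any other estimator do better than the histogram?

Earlier results suggest that it can. With $D$ known bins of equal size, fewer than $D$ observations suffice [3, 4], and the term $D/n$ can be reduced to $D/(n\log D)$ [5, 6]. Plugging in a kernel density estimate is likewise suboptimal over Lipschitz balls [7]. For unknown axis-parallel bins in fixed dimension, uniformity can be tested with about $\sqrt D$ observations [8].

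We prove that the answer changes when the bins may have any orientation. For bounded densities which are constant on $D\ge D_0(d)$ unknown simplices, in fixed dimension $d\ge3$, the minimax error is of order

$$\frac Dn\log\Big(1+\frac nD\Big)+\frac1{\sqrt n}\tag{1}$$

for all $n$ (Theorem 4.1). For $d=2$ we obtain (1) when $n\ge D\log^4D$. The rate is attained by maximum likelihood, and a penalized version attains it without knowing $D$. The first term of (1) is also the squared Hellinger error of estimating the whole density. Thus, up to the term $n^{-1/2}$, estimating this single number is as hard as estimating the density.

Neither half of (1) follows from the usual arguments. A lower bound built on one regular partition cannot exceed the rate in [5, 6]. We use instead a random stack of thin, non-crossing plates. Such a stack is a monotone path in $\mathbb Z^3$, and we choose it to be unpredictable in the sense of Benjamini, Pemantle and Peres [9]. Our path is a variant of the one of Häggström and Mossel [10]. The use of these paths in detection lower bounds is due to Arias-Castro, Candès, Helgason and Zeitouni [11], who worked with Gaussian observations on a lattice. The step taken here is to realize the lattice by nearly orthogonal histogram bins.

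For the upper bound, counting parameters gives $(D/n)\log n$, which is too large when $n$ is close to $D$. We exploit the disjointness of the bins by means of the method of Kleitman and Winston [12], and then apply standard likelihood arguments [13, 14].

Section 2 collects the definitions. The upper and lower bounds are proved in Sections 3 and 4. Section 5 treats axis-parallel bins, and Section 6 lists what remains open.

## 2. NOTATION AND DEFINITIONS

We keep the notation of [1] where possible, and work under two assumptions:

- **(A1)** $\mathcal Z=[0,1]^d$, where $d\ge2$ is fixed, and $\mu$ is the Lebesgue measure.
- **(A2)** Histogram heights lie in $[\rho,\bar\rho]$, where $0\le\rho<1<\bar\rho<\infty$ are fixed.

The letters $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $d,\rho,\bar\rho$.

**Observations and entropy:** The variables $\xi_1,\dots,\xi_n$ are independent with density $s_*$ on $\mathcal Z$, and $P_n(f)=n^{-1}\sum_if(\xi_i)$. We write $H(s)=-\int s\log s\,\mathrm d\mu$, $H_*=H(s_*)$ and $\sigma_*^2=\int s_*(\log s_*)^2\mathrm d\mu$. If $s_*\le\bar\rho$, then $\sigma_*\le1+\log\bar\rho$. The Kullback-Leibler divergence is $D_{KL}$.

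**Histogram classes:** For $D\ge d!$, let $\mathcal S_D$ be the set of densities $s:\mathcal Z\to[\rho,\bar\rho]$ with the following property: $\mathcal Z$ is a union of at most $D$ simplices with disjoint interiors, and $s$ is constant on each interior. This class contains the uniform density. The class $\mathcal B_D$ is defined in the same way with axis-parallel boxes, so that $\mathcal B_D\subset\mathcal S_{d!D}$.

**Maximum likelihood entropy estimator:** For a set $M$ of densities, put

$$\hat H_n(M)=\inf_{s\in M}P_n(-\log s).$$

If $M$ consists of all histograms on a fixed partition, this is the entropy of the fitted histogram, that is, the estimator of [1]. In $\hat H_n(\mathcal S_D)$ the partition is fitted too, and the heights obey **(A2)**. The maximized likelihood is a semialgebraic function of the sample, and hence is measurable.

**Minimax risk:** For a class $\mathcal S$, let $R_n(\mathcal S)=\inf_T\sup_{s_*\in\mathcal S}\mathbb E|T-H_*|$, where $T$ ranges over all estimators. We abbreviate

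$$r_n(D)=\frac Dn\log\Big(1+\frac nD\Big).$$

## 3. UPPER BOUNDS FOR THE ERROR OF THE HISTOGRAM ESTIMATE

Describing one simplex of volume $1/D$ takes about $\log D$ nats. We first show that many disjoint simplices can be described at a cost per simplex which does not depend on $D$. A *packing* is a family of simplices with disjoint interiors.

**Lemma 3.1.** *For $0<\delta\le1/2$ and $D\ge1$ there is a finite family $\mathcal N$ of simplices in $\mathcal Z$ such that:*

*(a) every simplex $\mathcal I\subset\mathcal Z$ with $\delta/D\le\mu(\mathcal I)\le1/D$ contains some $N\in\mathcal N$ with $\mu(N)\ge(1-\delta)\mu(\mathcal I)$;*

*(b) $\mathcal N$ contains at most $\delta^{-CD}$ packings with at most $2D$ members, where $C=C(d)$.*

*Proof.* All constants in this proof depend only on $d$.

*Step 1: the family.* Let $F^\circ$ be the simplex $F$ shrunk by the factor $1-\delta/(2d)$ about its centroid. Call $F$ and $G$ *close* if $F^\circ\subset G$ and $G^\circ\subset F$. This relation is invariant under invertible affine maps. We need the following fact.

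$(*)$ A family of simplices which lie in one ball of radius $R$, each contain a ball of radius $r$, and are pairwise not close, has at most $(CR/(r\delta))^{d(d+1)}$ members.

Indeed, every altitude of such a simplex $F$ is at least $2r$. Its centroid is therefore at distance at least $2r/(d+1)$ from every facet, and the $\varepsilon$-neighbourhood of $F^\circ$ lies in $F$ for $\varepsilon=r\delta/(d(d+1))$. If the vertices of another member $G$ are within $\varepsilon$ of those of $F$, then $F$ lies in the $\varepsilon$-neighbourhood of $G$. Comparing support functions gives $F^\circ\subset G$, and by symmetry $F$ and $G$ are close. Hence the lists of vertices are $\varepsilon$-separated in $\mathbb R^{d(d+1)}$, which proves $(*)$.

We also use that a convex set of volume $V$ inside a fixed bounded set contains a ball of radius $cV$.

Choose a maximal family of simplices $F\subset\mathcal Z$ with $\delta/D\le\mu(F)\le1/D$, no two of which are close. It is finite by $(*)$. Let $\mathcal N$ consist of the corresponding $F^\circ$, whose volumes lie in $[\delta/(2D),1/D]$. Any $\mathcal I$ as in (a) is close to some $F$. Then $F^\circ\subset\mathcal I$ and $\mu(F^\circ)\ge(1-\delta/(2d))^{2d}\mu(\mathcal I)$, which gives (a).

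*Step 2: large subfamilies have many overlaps.* There is a constant $A\ge1$ such that, for all $N\in\mathcal N$ and $t\ge1$,

$$\#\{N'\in\mathcal N:\ \mu(N\cap N')\ge1/(tD)\}\le(t/\delta)^A.\tag{2}$$

To see this, map $N$ affinely onto a fixed simplex of unit volume. After the mapping, $N\cap N'$ has volume at least $1/t$, so it contains a ball of radius $c/t$. The volume of $N'$ is at most $2/\delta$, so its diameter is at most $Ct^{d-1}/\delta$. Now apply $(*)$ to the simplices before shrinking.

Put $\gamma=1/(4A)$ and $x_0=\delta^{-A'}$, with $A'$ a sufficiently large constant. Let $\mathcal A\subset\mathcal N$ have $xD$ members, where $x>x_0$. By the Cauchy-Schwarz inequality,

$$\sum_{N,N'\in\mathcal A}\mu(N\cap N')\ge\Big(\sum_{N\in\mathcal A}\mu(N)\Big)^2\ge\frac{x^2\delta^2}4 .$$

Hence some $N\in\mathcal A$ satisfies $\sum_{N'\in\mathcal A}\mu(N\cap N')\ge x\delta^2/(4D)$. Take $t=\delta x^{1/(2A)}\ge1$. By (2), the terms which are at least $1/(tD)$ contribute at most $\sqrt x/D\le x\delta^2/(8D)$. The number of positive terms is therefore at least

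$$tx\delta^2/8\ge x^{1+\gamma}.\tag{3}$$

*Step 3: counting.* Let $I(\mathcal A)$ be the sum of $x_0^{-|\mathcal P|}$ over all packings $\mathcal P\subset\mathcal A$, including the empty one. Define the nonincreasing sequence

$$\phi_m=1/x_0\quad(m\le x_0D),\qquad \phi_m=(m/D)^{-1-\gamma/2}\quad(m>x_0D).$$

Its sum is at most $CD$. We prove by induction on $m=|\mathcal A|$ that $I(\mathcal A)\le\exp(\phi_1+\dots+\phi_m)$.

Suppose that $N\in\mathcal A$ overlaps $K$ members of $\mathcal A$ in positive volume, itself included. Splitting the packings according to whether they contain $N$ gives

$$I(\mathcal A)\le e^{\phi_1+\dots+\phi_m}\big(e^{-\phi_m}+x_0^{-1}e^{-K\phi_m}\big).$$

If $m\le x_0D$, the bracket is at most $e^{-\phi_m}(1+\phi_m)\le1$. If $m=xD>x_0D$, choose $N$ as in (3). The bracket is then at most $1-\phi_m/2+\exp(-x^{\gamma/2})$, which is at most one because $x_0$ is large. This completes the induction.

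The number of packings in (b) is at most $x_0^{2D}I(\mathcal N)\le x_0^{2D}e^{CD}$. □

**Lemma 3.2.** *For $0<\delta\le1/2$ there is a family $\mathcal U$ of at most $(\bar\rho/\delta)^{CD}$ functions $u:\mathcal Z\to[\rho,\bar\rho]$, where $C=C(d)$, with two properties. Every $u$ satisfies $\int u\,\mathrm d\mu\le1+4\bar\rho\delta$, and every $s\in\mathcal S_D$ satisfies $s\le u$ everywhere for some $u\in\mathcal U$.*

*Proof.* Cut each bin $\mathcal I$ of $s$ into $\lceil D\mu(\mathcal I)\rceil$ simplices of equal volume by dividing one edge. This gives at most $2D$ simplices, each of volume at most $1/D$. Discard those of volume below $\delta/D$, and replace the others according to Lemma 3.1(a). The resulting packing leaves uncovered a volume of at most $3\delta$.

Set $u=\min\{\bar\rho,\delta\lceil s/\delta\rceil\}$ on the interiors of its members, and $u=\bar\rho$ elsewhere. Then $s\le u$ and $\int u\,\mathrm d\mu\le1+\delta+3\bar\rho\delta$. Each packing allows at most $(\bar\rho/\delta+2)^{2D}$ choices of heights, so the count follows from Lemma 3.1(b). □

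Let $\mathcal U_D$ be this family for $\delta=\min\{1/2,D/n\}$. Fix a constant $C_1$ so large that, for all $n$ and $D$,

$$\mathrm{pen}(D):=C_1\frac Dn\log\Big(2+\frac nD\Big)\ge\frac{\log|\mathcal U_D|+D}n+4\bar\rho\delta .\tag{4}$$

The penalized estimator is

$$\tilde H_n=\inf_{D\ge d!}\{\hat H_n(\mathcal S_D)+\mathrm{pen}(D)\}.$$

**Proposition 3.1.** *Assume* **(A1)-(A2)**.

*(i) If $s_*\in\mathcal S_D$, then $\mathbb E|\hat H_n(\mathcal S_D)-H_*|\le\mathrm{pen}(D)+\sigma_*/\sqrt n$.*

*(ii) For every density $s_*$ on $\mathcal Z$ with $\sigma_*<\infty$,*

$$\mathbb E|\tilde H_n-H_*|\le\inf_{D\ge d!}\ \inf_{s\in\mathcal S_D}\{D_{KL}(s_*,s)+\mathrm{pen}(D)\}+\frac{\sigma_*}{\sqrt n}+\frac2n .$$

*(iii) If $s_*\in\mathcal S_D$ and $\hat u$ maximizes $\prod_iu(\xi_i)$ over $\mathcal U_D$, then $\mathbb E\int(\sqrt{\hat u}-\sqrt{s_*})^2\mathrm d\mu\le2\,\mathrm{pen}(D)$.*

*Proof.* We have $\mathbb E|P_n(-\log s_*)-H_*|\le\sigma_*/\sqrt n$. Put $Y_D=P_n(-\log s_*)-\hat H_n(\mathcal S_D)$. Lemma 3.2 and (4) give

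$$\mathbb Ee^{nY_D}\le\sum_{u\in\mathcal U_D}\mathbb E\prod_i\frac{u(\xi_i)}{s_*(\xi_i)}\le e^{n\,\mathrm{pen}(D)-D}.\tag{5}$$

In case (i), $Y_D\ge0$, and Jensen's inequality yields $\mathbb EY_D\le\mathrm{pen}(D)$.

For (ii), let $T=\tilde H_n-P_n(-\log s_*)=\inf_D\{\mathrm{pen}(D)-Y_D\}$. Then $\mathbb ET\le D_{KL}(s_*,s)+\mathrm{pen}(D)$ for all $D$ and $s\in\mathcal S_D$. By (5), the negative part satisfies $\mathbb Ee^{nT_-}\le1+\sum_De^{-D}\le e$, so $\mathbb ET_-\le1/n$. Now use $|T|=T+2T_-$.

For (iii), write $h^2(u)=\int(\sqrt u-\sqrt{s_*})^2\mathrm d\mu$. For each $u\in\mathcal U_D$,

$$\mathbb E\prod_i\sqrt{u(\xi_i)/s_*(\xi_i)}\le\exp\{2\bar\rho\delta n-nh^2(u)/2\}.$$

The product is at least one for $u=\hat u$. Hence $\mathbb Ee^{nh^2(\hat u)/2}\le|\mathcal U_D|e^{2\bar\rho\delta n}$, and Jensen's inequality concludes the proof. □

**Remark 3.1** The bound in (ii) has the same form as the bias decomposition in [1]: a discretization error plus a sampling term. Selecting the partition multiplies the sampling term by about $\log(2+n/D)$. We show next that this factor cannot be avoided.

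## 4. LOWER BOUNDS FOR THE ERROR OF ANY ESTIMATE

Let $q=1$ if $d=2$, and $q=2$ if $d\ge3$. For $x\in\mathcal Z$, write $y=(x_1,\dots,x_q)$ and $z=x_{q+1}$. Let $\mathcal Y=\{y\ge0:\sum_iy_i\le1\}$, with barycentric coordinates $w(y)=(1-\sum_iy_i,y_1,\dots,y_q)$.

Fix positive integers $m$ and $B$, and put $L=2mB$. For $a=(a^0,\dots,a^q)\in\{0,\dots,L-1\}^{q+1}$, define

$$h_a(x)=\mathbf 1_{\mathcal Y}(y)\,\psi\big(Lz-\langle a,w(y)\rangle\big),\qquad\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)} .$$

The set where $h_a\ne0$ is a thin plate of volume $v=1/(qL)$. The coordinates of $a/L$ are its positions above the vertices of $\mathcal Y$. If $a'$ exceeds $a$ in every coordinate, the two plates are disjoint. Even when two plates cross, the corresponding functions are nearly orthogonal.

**Lemma 4.1.** *Let $\Delta=a-a'$ and $\Gamma(\Delta)=v^{-1}\int h_ah_{a'}\,\mathrm d\mu$. Then $\Gamma(\Delta)=0$ unless some coordinate of $\Delta$ vanishes, and in all cases*

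$$|\Gamma(\Delta)|\le\prod_{i=0}^q\frac1{\max\{1,|\Delta_i|\}} .\tag{6}$$

*Proof.* Let $\kappa(t)=\int\psi(u)\psi(u+t)\,\mathrm du$. Integration over $z$ shows that $\Gamma(\Delta)$ is the average of $\kappa(\langle\Delta,w(y)\rangle)$ over $\mathcal Y$.

Put $\Psi(u)=\int_0^u\psi$ and $\Phi(t)=-\int\Psi(u)\Psi(u+t)\,\mathrm du$. The function $\Phi$ is even and twice continuously differentiable, with $\Phi''=\kappa$, $\Phi(0)=-1/12$ and $\Phi'(0)=0$. Moreover $\Phi,\Phi',\Phi''$ vanish for $|t|\ge1$, and thus at all nonzero integers.

The Hermite-Genocchi formula expresses the average as a divided difference:

$$\Gamma(\Delta)=\Phi'[\Delta_0,\Delta_1]\quad(q=1),\qquad\Gamma(\Delta)=2\,\Phi[\Delta_0,\Delta_1,\Delta_2]\quad(q=2).$$

In both cases $\Gamma(0)=1$. For $q=1$, all other values are zero. For $q=2$, the value is zero if no coordinate vanishes. It is $-1/(6\Delta_i\Delta_j)$ if the nonzero coordinates are $\Delta_i$ and $\Delta_j$, and $1/(6\Delta_i^2)$ if only $\Delta_i$ is nonzero. □

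We now draw a stack of plates whose continuation is hard to predict from its beginning. Adding random drifts on all dyadic time scales is the idea of [10].

**Lemma 4.2.** *There is a random sequence $a_1,\dots,a_m$ in $\{0,\dots,L-1\}^{q+1}$, adapted to a filtration $(\mathcal F_j)_{j\ge0}$, which increases strictly in every coordinate and has $a_j^0=j$. It satisfies*

$$\mathbb P(a_{j+k}=a\mid\mathcal F_j)\le\Big(\frac{p_k}B\Big)^q,\qquad p_k=\frac{8\log_2^2(k+1)}{k+1},\tag{7}$$

*for all $a$ and all $0\le j<j+k\le m$.*

*Proof.* For each $l\ge0$, divide the positive integers into consecutive blocks of length $2^l$. Attach to all blocks independent variables $U_{l,b}$, uniform on $[0,1]$. Define

$$V_i=\sum_{l\ge0}\frac{U_{l,\lceil i/2^l\rceil}}{2(l+1)^2}\in[0,1),\qquad X_j=j+\lfloor V_1+\dots+V_j\rfloor .$$

Let $O_j$ be further independent variables, uniform on $\{0,\dots,B-1\}$. The sequence $BX_j+O_j$ increases strictly and stays below $L$ for $j\le m$. Take $q$ independent copies of it as the coordinates $a_j^1,\dots,a_j^q$. Let $\mathcal F_j$ be generated by $O_1,\dots,O_j$ and the variables of the blocks which meet $\{1,\dots,j\}$, in all copies.

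Put $l=\lfloor\log_2(k+1)\rfloor-1$. The set $\{j+1,\dots,j+k\}$ contains a whole block of length $2^l>(k+1)/4$. The contribution of that block to $V_1+\dots+V_{j+k}$ is uniform on an interval of length $2^l/(2(l+1)^2)\ge1/p_k$. Condition on everything except this block variable and $O_{j+k}$ in each copy. Each of the $q$ coordinates then takes a prescribed value with probability at most $p_k/B$, independently of the other. □

Fix $0<\theta\le\min\{1/2,\,1-\rho,\,\bar\rho-1\}$. With independent uniform signs $\epsilon_j$, consider the random density

$$s=1+\theta\sum_{j=1}^m\epsilon_jh_{a_j}.\tag{8}$$

It is constant on the $2m$ half-plates, on the $m+1$ gaps, and on the part of $\mathcal Z$ where $y\notin\mathcal Y$. Each of these sets is a convex polytope with a bounded number of facets. Hence $s\in\mathcal S_{D_0m}$ for an integer $D_0=D_0(d)\ge2\cdot d!$.

All densities (8) have the same entropy $-G$, where

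$$G=mv\,\frac{(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)}2\in\Big[\frac{\theta^2}{8B},\ \frac1B\Big].\tag{9}$$

The uniform density has entropy zero.

**Lemma 4.3.** *Put $\lambda=n/(2mB)$, and suppose that*

$$\beta:=240\,e^\lambda\sum_{k=1}^m(p_k/B)^q\le1/2.\tag{10}$$

*Then every class $\mathcal S$ which contains the uniform density and the densities (8) satisfies $R_n(\mathcal S)\ge\theta^2/(32B)$.*

*Proof.* Let $Q_0$ be the law of the sample under the uniform density, and let $Q_1$ be its law when the density is first drawn as in (8). Let $s'$ be an independent copy of $s$, with path $(a'_k)$ and signs $(\epsilon'_k)$. Define

$$b(a)=\frac1v\int h_a\sum_k\epsilon'_kh_{a'_k}\,\mathrm d\mu=\sum_k\epsilon'_k\,\Gamma(a-a'_k).$$

The plates of $s'$ are disjoint, so $|b(a)|\le1$. We have

$$1+\chi^2(Q_1,Q_0)=\mathbb E\Big(\int ss'\,\mathrm d\mu\Big)^n\le\mathbb E\exp\Big(n\theta^2v\sum_j\epsilon_jb(a_j)\Big).$$

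Note that $n\theta^2v\le\lambda$, and that $\cosh(\lambda b)\le1+e^\lambda b^2$ for $|b|\le1$. Averaging over the signs $\epsilon_j$ therefore gives

$$1+\chi^2(Q_1,Q_0)\le\mathbb E\prod_{j=1}^m\big(1+W(a_j)\big),\qquad W(a)=e^\lambda b(a)^2.\tag{11}$$

From now on, fix the path and the signs of $s'$. This path increases strictly in each coordinate, so at most three of its points share a coordinate with a given $a$. By Lemma 4.1, $b(a)^2\le3\sum_k\Gamma(a-a'_k)^2$.

When $a^0=j$ is fixed, the map $(a,k)\mapsto a-a'_k$ is injective, because the zeroth coordinate of the difference is $j-k$. Thus (6) implies

$$\sum_{a:\,a^0=j}W(a)\le3e^\lambda(1+\pi^2/3)^3\le240\,e^\lambda .$$

Together with (7), this yields

$$\sum_{k=1}^{m-j}\mathbb E[W(a_{j+k})\mid\mathcal F_j]\le\beta\qquad(0\le j<m).$$

Expand the product in (11). By conditioning successively, starting from the last index, the terms with $r$ factors have total expectation at most $\beta^r$. Hence $\chi^2(Q_1,Q_0)\le\beta/(1-\beta)\le1$, and the total variation distance between $Q_0$ and $Q_1$ is at most $1/2$.

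For any estimator $T$ we have $|T|+|T+G|\ge G$, and so $\mathbb E_{Q_0}|T|+\mathbb E_{Q_1}|T+G|\ge G/2$. The worst-case risk is at least $G/4$, and (9) finishes the proof. □

We can now prove the main result.

**Theorem 4.1.** *Assume* **(A1)-(A2)**, *and let $D\ge D_0(d)$ and $n\ge1$. If $d=2$, assume also that $n\ge D\log^4D$. Then*

$$c\Big(r_n(D)+\frac1{\sqrt n}\Big)\le R_n(\mathcal S_D)\le C\Big(r_n(D)+\frac1{\sqrt n}\Big).$$

*The upper bound needs no restriction on $n$ when $d=2$. It is attained both by $\hat H_n(\mathcal S_D)$ and by $\tilde H_n$, which does not depend on $D$.*

*Proof.* For $n\ge D$, the upper bound follows from Proposition 3.1. For $n<D$ we have $r_n(D)\ge\log2$, so it is enough that the risks be bounded. Both $H_*$ and $\hat H_n(\mathcal S_D)$ lie in $[-\log\bar\rho,0]$. For $\tilde H_n$, use the uniform density and $d!$ bins in Proposition 3.1(ii).

For the lower bound, let $\nu_0\ge3$ be a large constant, and set

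$$m=\lfloor D/D_0\rfloor,\qquad\nu=\max\{n/m,\nu_0\},\qquad B_*=\lceil4\nu/\log\nu\rceil .$$

For every $B\ge B_*$ we have $e^\lambda\le\nu^{1/8}$. If $d\ge3$, then $\sum_kp_k^2<\infty$. If $d=2$, then $\sum_{k\le m}p_k\le C\log^3D\le C\nu^{3/4}$. In both cases,

$$\beta\le C\nu^{1/8}\,\frac{\log\nu}\nu\,\nu^{3/4}=C\nu^{-1/8}\log\nu .$$

Hence (10) holds for all $B\ge B_*$ once $\nu_0$ is large enough. Since $\nu$ is of the order of $\max\{1,n/D\}$, Lemma 4.3 with $B=B_*$ gives $R_n(\mathcal S_D)\ge c(\log\nu)/\nu\ge c\,r_n(D)$.

For the second term, let $s_t$ equal $1+t$ on $\{x_1<1/2\}$ and $1-t$ elsewhere. Take $t=\theta$ and $t'=\theta-\theta/(2\sqrt n)$. Both densities belong to $\mathcal S_D$, their chi-square divergence is at most $1/(12n)$, and their entropies differ by at least $c\theta^2/\sqrt n$. The final step in the proof of Lemma 4.3 gives $R_n(\mathcal S_D)\ge c/\sqrt n$. □

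The same arguments cover densities which are only approximated by histograms. For $\alpha>0$, let $\mathcal A_\alpha$ be the class of densities $s_*$ with values in $[\rho,\bar\rho]$ such that $\inf_{s\in\mathcal S_D}D_{KL}(s_*,s)\le D^{-\alpha}$ for all $D\ge d!$.

**Corollary 4.1.** *Assume* **(A1)-(A2)**, *and fix $\alpha>0$. As $n\to\infty$, the risk $R_n(\mathcal A_\alpha)$ is of order*

$$\Big(\frac{\log n}n\Big)^{\alpha/(1+\alpha)}+\frac1{\sqrt n},$$

*with constants which also depend on $\alpha$. This order is attained by $\tilde H_n$.*

*Proof.* Take $D=\lceil(n/\log n)^{1/(1+\alpha)}\rceil$. Proposition 3.1(ii) gives the upper bound.

For large $n$ we have $n\ge D\log^4D$, and $B_*$ is of order $D^\alpha$. Choose $B=\max\{B_*,\lceil D^\alpha\rceil\}$. The densities (8) lie in $\mathcal S_D$ and satisfy $D_{KL}(s,1)=G\le D^{-\alpha}$, so they belong to $\mathcal A_\alpha$. Lemma 4.3 gives the first term. The densities $s_t$ and $s_{t'}$ belong to $\mathcal A_\alpha$ when $\theta$ is a small enough constant, and they give the second. □

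**Remark 4.1** For $d\ge3$ and small $\varepsilon$, Theorem 4.1 says that mean absolute error $\varepsilon$ requires, and is achieved with, a sample size of order $D\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2$. In particular, $o(D)$ observations are not enough, in contrast with [3, 4].

**Remark 4.2** The densities (8) are at squared Hellinger distance of order $1/B$ from the uniform density, and the proof of Lemma 4.3 shows that they cannot be reliably told apart from it. Together with Proposition 3.1(iii), this shows that $r_n(D)$ is also the minimax rate of density estimation in squared Hellinger distance, under the hypotheses of Theorem 4.1.

**Remark 4.3** If the bins are convex polytopes with at most $F$ facets, where $F\ge d+1$ is fixed, the class lies between $\mathcal S_D$ and $\mathcal S_{C(d,F)D}$. Theorem 4.1 therefore applies to it as well.

## 5. COMPARISON WITH AXIS-PARALLEL BINS

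An unknown partition in several dimensions is not enough, by itself, to force the rate (1). We show this by combining polynomial approximation, as in [5, 6], with the classical hyperbolic Haar expansion [15]. As in [8], the point is that axis-parallel boxes have only polylogarithmically many essentially different shapes.

**Proposition 5.1.** *Assume* **(A1)-(A2)** *with $\rho>0$, and fix $\eta>0$. For all $n\ge3$ and $D\ge n^{1/2+\eta}$,*

$$R_n(\mathcal B_D)\le C\,\frac Dn\exp\bigg(-c\sqrt{\frac{\log n}{\log\log n}}\bigg),$$

*where $c$ and $C$ also depend on $\eta$.*

*Proof.* We may assume that $n$ is large. Proposition 3.1(iii), applied to the first $\lfloor n/2\rfloor$ observations, gives a function $g$ with values in $[\rho,\bar\rho]$ and $\mathbb E\|g-s_*\|_2^2\le CD\log n/n$. All further statistics use the remaining observations.

*Reduction to moments.* For $k\ge2$, let $Q$ be the polynomial of degree $k$ with $Q(0)=Q'(0)=0$ and

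$$Q''(t)=\bar\rho^{-1}\sum_{i=0}^{k-2}(1-t/\bar\rho)^i .$$

The absolute values of its coefficients sum to at most $2^k$. On $[\rho,\bar\rho]$, the function $\varphi(t)=t\log t-Q(t)$ satisfies $|\varphi'|\le Ck$ and $|\varphi''|\le Ce^{-ck}$. Hence

$$\Big|H_*+\int Q(s_*)\,\mathrm d\mu+\int[\varphi(g)+\varphi'(g)(s_*-g)]\,\mathrm d\mu\Big|\le Ce^{-ck}\|g-s_*\|_2^2.\tag{12}$$

A sample mean estimates the second integral with error at most $Ck/\sqrt n$. It remains to estimate $\int s_*^j\,\mathrm d\mu$ for $2\le j\le k$.

*The kernel.* On $[0,1]$, let $E_i$ average over the dyadic intervals of length $2^{-i}$. Put $\nabla_0=E_0$ and $\nabla_i=E_i-E_{i-1}$. For an integer $J$ with $2^J\ge n$, let

$$\Pi=\sum_{i_1+\dots+i_d\le J}\nabla_{i_1}\otimes\dots\otimes\nabla_{i_d},\qquad\Omega=(J+1)^d .$$

The kernel $K$ of $\Pi$ is symmetric, with $|K|\le\Omega2^J$ and $\int|K(x,x')|\,\mathrm dx'\le\Omega$. In particular, $|\Pi s_*|\le\Omega\bar\rho$.

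For an interval $I$ and $i\ge1$, the function $\nabla_i\mathbf 1_I$ is bounded by one and is supported on at most two intervals of length $2^{1-i}$. Thus $\|\nabla_i\mathbf 1_I\|_1\le2^{2-i}$, which also holds for $i=0$. Summing over the omitted indices and over the $D$ boxes gives

$$\|s_*-\Pi s_*\|_1\le C\Omega D2^{-J}.$$

*The moment estimates.* Let $T_j$ be the U-statistic with kernel $\int\prod_{l=1}^jK(x,\xi_l)\,\mathrm dx$. Its mean is $\int(\Pi s_*)^j\mathrm d\mu$, so its bias is at most $Cj(\Omega\bar\rho)^jD2^{-J}$.

Given $r\ge1$ of its arguments, the conditional mean of the kernel is $\int(\Pi s_*)^{j-r}\prod_{l\le r}K(x,\xi_l)\,\mathrm dx$. Its absolute value is at most $(\Omega\bar\rho)^j2^{J(r-1)}$ and has expectation at most $(\Omega\bar\rho)^j$. Two random $j$-subsets of the remaining observations share exactly $r$ elements with probability at most $(2j^2/n)^r$. Consequently,

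$$\mathrm{Var}\,T_j\le(\Omega\bar\rho)^{2j}\sum_{r=1}^j(2j^2/n)^r\,2^{J(r-1)} .$$

Combining these bounds with (12), we obtain

$$R_n(\mathcal B_D)\le Ce^{-ck}\,\frac{D\log n}n+(Ck\Omega)^k\Big[D2^{-J}+\frac{(2^J/n)^{k/2}}{\sqrt n}\Big].$$

Put $\tau=\sqrt{\log n\,\log\log n}$. Choose $J$ with $ne^\tau\le2^J<2ne^\tau$, and $k=\lfloor c_1\sqrt{\log n/\log\log n}\rfloor$. For a sufficiently small $c_1\le\eta$ we have $(2Ck\Omega)^k\le e^{\tau/2}$ and $e^{\tau k/2}\le n^{\eta/2}$. Since $n^{-1/2}\le n^{-\eta}D/n$, the risk is at most

$$\frac Dn\Big[Ce^{-ck}\log n+e^{-\tau/2}+e^{\tau/2}n^{-\eta/2}\Big],$$

which implies the claim. □

**Remark 5.1** Suppose that $\rho>0$ and $D=\lfloor n^a\rfloor$ with $1/2<a<1$. In every fixed dimension $d\ge2$, the minimax error is of order $(D/n)\log n$ for oblique bins. For axis-parallel bins it is $o(D/(n\log^An))$ for every $A$.

## 6. CONCLUSION

We have determined the order of the minimax error of entropy estimation for bounded histograms with unknown simplicial bins. The result holds for all sample sizes in fixed dimension $d\ge3$, and for $n\ge D\log^4D$ in the plane. In these cases, no bias correction and no other method improves the worst-case error of the maximum likelihood histogram by more than a constant factor.

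Three questions remain open. In the plane we have no matching lower bound for $n<D\log^4D$. Our argument is limited there by the divergence of $\sum_kp_k$, and the analogous lattice detection problem does behave differently in two dimensions [11]. For axis-parallel bins, Proposition 5.1 is only an upper bound. Finally, the results are statistical: we do not know whether the rate (1) can be attained in polynomial time.
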